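# A Degree Threshold for Learning Rapidly Mixing Maxent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees known for Structural Maxent describe the statistical cost of richer feature families. We show that richer families also have a computational benefit, and we determine exactly how rich monomial features must be to obtain it. Fix $k\ge2$ and consider the Gibbs distributions of degree $k$ on the hypercube whose weights and Poincaré constant are polynomially bounded. Given i.i.d. samples from such a distribution, a Gibbs distribution of degree $2k$ that is close to it in relative entropy can be found in polynomial time. Unless NP = RP, no polynomial-time algorithm finds one of degree $2k-1$, even within total variation distance $1/3$. The algorithm computes no partition function: it subtracts a leverage score from the pseudo-likelihood estimate of the log-density. It applies to any bounded, efficiently computable features whose Gibbs distribution satisfies a weak form of the Poincaré inequality.

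## 1. Introduction

Maximum entropy (Maxent) density estimation fits a Gibbs distribution to a sample, using a chosen set of features. Cortes et al. (2015) proposed drawing these features from a sequence of increasingly complex families, such as the monomials of degree $1,2,\ldots$. They bounded the excess log-loss of the resulting Structural Maxent model by a sum of weight norms, each multiplied by the Rademacher complexity of its family. Their algorithm needs feature expectations under every intermediate model, and these are intractable in general on large domains.

This leads to two questions. Can a small excess log-loss be reached in polynomial time if the *target* is a Gibbs distribution for which inference is easy? Does the answer depend on how many of the families the learner may use?

Some obstacles are known. Recovering weights from feature expectations is hard (Bresler et al., 2014; Montanari, 2015), and so is evaluating the likelihood (Pabbaraju et al., 2023). Neither fact rules out learning from samples. Risteski & Vuong (2026) prove cryptographic hardness for the different task of generating new samples from an Ising model.

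On the positive side, polynomially many samples suffice to learn any Ising model in total variation (Devroye et al., 2020). The algorithms of Vuffray et al. (2016) and Klivans & Meka (2017) have a cost exponential in the width, the largest total weight at a variable. Koehler et al. (2023) relate the efficiency of local estimators to functional inequalities. Anari et al. (2024) analyze pseudo-likelihood when such an inequality holds for every model in the search space, and Koehler et al. (2024) return a Markov chain started from the data. Closest to our work, Daskalakis et al. (2025) ask whether Ising models can be properly learned in total variation in polynomial time. They succeed for models of bounded width, and for models of bounded operator norm that satisfy a modified log-Sobolev inequality.

We answer both questions for targets with polynomially bounded weights and Poincaré constant. Degree $2k$ suffices to learn such targets of degree $k\ge2$, and degree $2k-1$ does not unless NP = RP. In particular, rapidly mixing Ising models with external fields are hard to learn with pairwise or three-way interactions, and easy to learn with four-way interactions.

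The difficulty comes from spurious modes. An estimated energy can be correct where the data lie and still put nearly all of its mass somewhere else. Products of two features can remove every such mode without locating it. With one degree less, removing a mode can require solving an NP-hard problem.

Section 2 presents the algorithm and its guarantees, and Section 3 the threshold. The proofs are in the appendices.

## 2. Maxent with a leverage correction

### 2.1. Setup

Let $\mathcal X$ be a finite set and $\mathbf\Phi\colon\mathcal X\to[-1,1]^N$ a feature map with rational values. The prior is uniform, so that $\mathsf p_{\mathbf w}[x]=e^{\mathbf w\cdot\mathbf\Phi(x)}/Z_{\mathbf w}$. The learner receives i.i.d. points from $\mathsf p=\mathsf p_{\mathbf w}$, where $\|\mathbf w\|_\infty\le B$ for a known integer $B\ge1$. It returns a Gibbs distribution, specified by its weights.

Fix involutions $\tau_1,\ldots,\tau_d$ of $\mathcal X$, called *moves*. On $\{0,1\}^d$, the move $\tau_i$ will always flip bit $i$. Define

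$$\kappa_i(x)=\frac{\mathsf p[x]\,\mathsf p[\tau_ix]}{\mathsf p[x]+\mathsf p[\tau_ix]},\qquad \mathcal E(f)=\frac12\sum_{i=1}^d\sum_{x}\kappa_i(x)\,|f(x)-f(\tau_ix)|^2 .$$

The *Poincaré constant* of $\mathsf p$ is the least $C$ such that $\operatorname{Var}_{\mathsf p}(f)\le C\,\mathcal E(f)$ for all $f$. On the hypercube, the relaxation time of the Gibbs sampler is $dC$.

Our algorithm needs less than this inequality. Let $\psi(a)=\min(a^2,1)$ and

$$\overline{\mathcal V}(f)=\frac12\mathop{\mathrm E}_{x,x'\sim\mathsf p}\big[\psi(f(x)-f(x'))\big],\qquad \overline{\mathcal E}(f)=\frac12\sum_{i,x}\kappa_i(x)\,\psi(f(x)-f(\tau_ix)).$$

We call $\mathsf p$ *$C$-locally determined* if $\overline{\mathcal V}(\mathbf v\cdot\mathbf\Phi)\le C\,\overline{\mathcal E}(\mathbf v\cdot\mathbf\Phi)$ for all $\mathbf v\in\mathbb R^N$. This is a truncated form of the restricted Poincaré inequality of Koehler et al. (2023). It concerns the target alone. It holds under rapid mixing at any width, and under bounded width at any temperature.

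**Lemma 1.** *(a) If the Poincaré constant of $\mathsf p$ is at most $C$, then $\mathsf p$ is $2C$-locally determined.*

*(b) Let $\mathcal X=\{0,1\}^d$ and let the features be polynomials of degree at most $k$. If each bit takes each value with probability at least $b$ given the other bits, then $\mathsf p$ is $C$-locally determined with $C=(2(d+1)^k)^{2k+2}b^{-k}$.*

### 2.2. Algorithm

Write $\sigma(a)=1/(1+e^{-a})$ and $\widetilde{\mathbf\Phi}(x)=(1,\mathbf\Phi(x))\in\mathbb R^{N+1}$.

> **LeverageMaxent**$\big(S=(x_1,\ldots,x_m),\ S'=(x'_1,\ldots,x'_{m'})\big)$
>
> 1. **for** $j\leftarrow1$ **to** $m$ **do** draw $i_j$ uniformly from $[1,d]$ and set $\mathbf z_j\leftarrow\mathbf\Phi(x_j)-\mathbf\Phi(\tau_{i_j}x_j)$
> 2. minimize $F(\mathbf u)=-\sum_j\log\sigma(\mathbf u\cdot\mathbf z_j)$ over $[-B,B]^N$ to additive error $1$
> 3. $\widehat{\mathbf w}\leftarrow$ the result, with each coordinate rounded to the nearest multiple of $1/(2mN)$
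> 4. $\mathbf G\leftarrow\gamma\mathbf I+\sum_j\widetilde{\mathbf\Phi}(x'_j)\widetilde{\mathbf\Phi}(x'_j)^\top$
> 5. $\ell(x)\leftarrow\widetilde{\mathbf\Phi}(x)^\top\mathbf G^{-1}\widetilde{\mathbf\Phi}(x)$
> 6. **return** $\mathsf q[x]\propto\exp\big(\widehat{\mathbf w}\cdot\mathbf\Phi(x)-\ell(x)\big)$

*Figure 1.* Pseudocode of LeverageMaxent. The two samples are independent, and $\gamma=\epsilon/(16B^2N^2)$ for a target accuracy $\epsilon$.

Lines 1–3 compute the pseudo-likelihood estimate of Besag (1975). The leverage score $\ell$ is a linear combination of products of at most two features, so $\mathsf q$ is a Gibbs distribution over that larger family. The same function is used for support estimation (Lasserre & Pauwels, 2019), and its square root serves as a pessimistic penalty in offline reinforcement learning (Jin et al., 2021).

### 2.3. Learning guarantees

The correction turns any estimate that is accurate on the data into one that is accurate as a distribution.

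**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and $m'\ge m_0=24(N+1)/(\epsilon\delta)$. Let $\widehat{\mathbf w}\in[-B,B]^N$ be independent of $S'$ and satisfy*

$$\overline{\mathcal V}\big((\widehat{\mathbf w}-\mathbf w)\cdot\mathbf\Phi\big)\le\frac{\epsilon\delta}{12m'}.\tag{1}$$

*Then, with probability at least $1-2\delta/3$, the distribution defined in lines 4–6 satisfies*

$$\mathsf q[x]\le e^{\epsilon}\,\mathsf p[x]\quad\text{for all }x\in\mathcal X,\tag{2}$$

*and hence $d_{\rm TV}(\mathsf p,\mathsf q)\le\epsilon$. If $m'\ge m_0(1+(N+1)/\gamma)$, then $D(\mathsf p\parallel\mathsf q)\le\epsilon$ on the same event.*

**Theorem 3.** *Let $\mathsf p_{\mathbf w}$ be $C$-locally determined, with $C\ge1$ and $\|\mathbf w\|_\infty\le B$. For suitable $m$ and $m'$, the output of LeverageMaxent satisfies (2) with probability at least $1-\delta$. The sample size and running time are polynomial in $N$, $d$, $C$, $\log B$, $1/\epsilon$, $1/\delta$ and the cost of evaluating the features and moves. With a polynomial dependence on $B$ in place of $\log B$, the output also satisfies $D(\mathsf p_{\mathbf w}\parallel\mathsf q)\le\epsilon$.*

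## 3. Degree threshold

A *model of degree $K$* is a distribution proportional to $e^{f}$ on $\{0,1\}^d$, where $f$ is a multilinear polynomial of degree at most $K$. These are the Gibbs distributions based on the monomial families $H_1^{\rm mono},\ldots,H_K^{\rm mono}$ of Cortes et al. (2015). A learner specifies one by listing the rational coefficients of $f$. Let $\mathcal P_k(d,R)$ be the set of models of degree $k$ with coefficients in $[-R,R]$ and Poincaré constant at most $R$.

**Theorem 4.** *Fix $k\ge2$. Consider algorithms that receive $d$, $R$ and i.i.d. points from an unknown $\mathsf p\in\mathcal P_k(d,R)$.*

*(a) There is an algorithm running in time $\operatorname{poly}(d,R,1/\epsilon,1/\delta)$ that returns, with probability at least $1-\delta$, a model $\mathsf q$ of degree $2k$ with $D(\mathsf p\parallel\mathsf q)\le\epsilon$ and $\mathsf q\le e^\epsilon\mathsf p$.*

*(b) Unless NP = RP, no algorithm running in time $\operatorname{poly}(d,R)$ returns, for every such $\mathsf p$ and with probability at least $2/3$, a model $\mathsf q$ of degree $2k-1$ with $d_{\rm TV}(\mathsf p,\mathsf q)\le1/3$.*

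Part (a) follows from Lemma 1(a) and Theorem 3, applied to the monomials of degree at most $k$. Part (b) imposes no norm or mixing constraint on $\mathsf q$. By Pinsker's inequality, it also rules out an excess log-loss of at most $2/9$, whatever regularization is used.

A decision tree of depth $K$ is a polynomial of degree at most $K$, and a monomial of degree $K$ is such a tree. Theorem 4 therefore also holds for tree features, with depth in place of degree.

The proof of (b) hides two signs $\alpha$ and $\beta$ in the record of a computation, so that reading either sign takes $k$ variables. On the data, $\alpha=-\beta$. A much larger set of records, which only a satisfying assignment of a given circuit can produce, has $\alpha=\beta=s$, where $s$ encodes one bit of that assignment. An energy of degree $2k$ can suppress these records with the penalty $(\alpha+\beta)^2$. The mean of an energy of degree $2k-1$ is additive in $\alpha$ and $\beta$, so it can suppress them only by revealing $s$.

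## 4. Conclusion

For rapidly mixing Gibbs distributions of degree $k\ge2$ with polynomially bounded weights, efficient Maxent estimation begins exactly at degree $2k$, assuming NP ≠ RP. Features that are absent from the target can therefore be necessary for learning it. Our positive results assume that the sample comes from the model. They return an unnormalized density, and we make no claim about normalizing it or sampling from it.

## A. Locally determined models

*Proof of Lemma 1.* (a) If $g$ is a centered Gaussian variable of variance $2$, then $\mathrm E|e^{\mathrm iga}-e^{\mathrm iga'}|^2=2(1-e^{-(a-a')^2})$. Apply the Poincaré inequality to $e^{\mathrm igf}$ and average over $g$. The claim follows from $\psi(a)/2\le1-e^{-a^2}\le\psi(a)$.

(b) Let $f$ be nonconstant of degree at most $k$, with Fourier coefficients $\hat f(A)$. Let $n=(d+1)^k$ and $\theta=\max_{A\ne\emptyset}|\hat f(A)|$. Then $\overline{\mathcal V}(f)\le\frac12\psi(2n\theta)$.

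Choose $A\neq\emptyset$ maximizing $(2n)^{|A|}|\hat f(A)|$. Then $|\hat f(A)|\ge(2n)^{-k}\theta$ and $\sum_{A'\supsetneq A}|\hat f(A')|\le|\hat f(A)|/2$. For any setting of the bits outside $A$, the top Fourier coefficient of the restriction of $f$ is thus at least $|\hat f(A)|/2$ in absolute value. Hence $f$ changes by at least $|\hat f(A)|$ along some edge of that subcube.

Both ends of this edge have probability at least $b^k$ conditionally on the subcube. Summing over subcubes gives $\overline{\mathcal E}(f)\ge\frac12b^k\psi((2n)^{-k}\theta)$. The claim follows since $\psi(\lambda a)\le\lambda^2\psi(a)$ for $\lambda\ge1$. □

## B. Learning guarantees

*Proof of Theorem 2.* Let $f=(\widehat{\mathbf w}-\mathbf w)\cdot\mathbf\Phi$. By (1), there is a point $x_0$ such that $g=f-f(x_0)$ satisfies $\mathrm E_{\mathsf p}[\psi(g)]\le\epsilon\delta/(6m')$. By Markov's inequality, $\sum_j\psi(g(x_j'))\le\epsilon/2$ with probability at least $1-\delta/3$. No term is truncated in that case, so $\sum_jg(x'_j)^2\le\epsilon/2$.

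Write $g=\mathbf v\cdot\widetilde{\mathbf\Phi}$ with $\mathbf v=(-f(x_0),\widehat{\mathbf w}-\mathbf w)$. Since $\|\mathbf v\|_2^2\le8B^2N^2$, we have $\mathbf v^\top\mathbf G\mathbf v\le\epsilon$. By the Cauchy–Schwarz inequality, $|g(x)|\le\sqrt{\epsilon\,\ell(x)}\le\ell(x)+\epsilon/4$ for every $x\in\mathcal X$. Thus

$$-2\ell-\epsilon/4\le g-\ell\le\epsilon/4\quad\text{on all of }\mathcal X.\tag{3}$$

Next, let $x\sim\mathsf p$ be a new point and $\mathbf G_+=\mathbf G+\widetilde{\mathbf\Phi}(x)\widetilde{\mathbf\Phi}(x)^\top$. By the Sherman–Morrison formula,

$$\frac{\ell(x)}{1+\ell(x)}=\widetilde{\mathbf\Phi}(x)^\top\mathbf G_+^{-1}\widetilde{\mathbf\Phi}(x).$$

The values of this quadratic form at the $m'+1$ points are exchangeable, and their sum is $\operatorname{tr}(\mathbf I-\gamma\mathbf G_+^{-1})\le N+1$. Therefore, with probability at least $1-\delta/3$ over $S'$,

$$\mathop{\mathrm E}_{\mathsf p}\Big[\frac{\ell}{1+\ell}\Big]\le\frac{3(N+1)}{\delta m'}=\frac{\epsilon\,m_0}{8m'}.\tag{4}$$

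We have $\mathsf q=\mathsf p\,e^{g-\ell}/Z$ with $Z=\mathrm E_{\mathsf p}[e^{g-\ell}]$. By (3), (4) and the inequality $e^{-2\ell}\ge1-2\ell/(1+\ell)$,

$$e^{-3\epsilon/4}\le e^{-\epsilon/4}(1-\epsilon/4)\le Z\le e^{\epsilon/4}.$$

Together with (3), this proves (2). It follows that $d_{\rm TV}(\mathsf p,\mathsf q)=\sum_x(\mathsf q[x]-\mathsf p[x])_+\le1-e^{-\epsilon}\le\epsilon$.

Finally, $D(\mathsf p\parallel\mathsf q)=\mathrm E_{\mathsf p}[\ell-g]+\log Z\le2\,\mathrm E_{\mathsf p}[\ell]+\epsilon/2$. Since $\ell\le(N+1)/\gamma$, inequality (4) gives $\mathrm E_{\mathsf p}[\ell]\le\epsilon/8$ for the larger value of $m'$. □

*Proof of Theorem 3.* We establish (1) by the standard Hellinger analysis of maximum likelihood. Draw $x\sim\mathsf p$ and a uniform index $i$, and let $\mathbf z=\mathbf\Phi(x)-\mathbf\Phi(\tau_ix)$. Define

$$h(\mathbf u)=1-\mathrm E\sqrt{\sigma(\mathbf u\cdot\mathbf z)/\sigma(\mathbf w\cdot\mathbf z)}.$$

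Fixed points of $\tau_i$ contribute nothing to $h$. Otherwise, given $i$ and the unordered pair $\{x,\tau_ix\}$, the point $x$ has probability $\pi=\sigma(\mathbf w\cdot\mathbf z)$. With $a=(\mathbf u-\mathbf w)\cdot\mathbf z$, the conditional expectation $A$ of the square root satisfies

$$1-A^2=\frac{\pi(1-\pi)(e^{a/2}-1)^2}{\pi e^a+1-\pi}\ge\pi(1-\pi)(1-e^{-|a|/2})^2\ge\frac{\pi(1-\pi)\psi(a)}9 .$$

The mass of the pair multiplied by $\pi(1-\pi)$ is $\kappa_i(x)$, and $1-A\ge(1-A^2)/2$. Hence

$$h(\mathbf u)\ge\overline{\mathcal E}\big((\mathbf u-\mathbf w)\cdot\mathbf\Phi\big)/(18d).\tag{5}$$

The grid of line 3 has $n=(4mNB+1)^N$ points, and $\mathrm E[e^{(F(\mathbf w)-F(\mathbf u))/2}]\le e^{-mh(\mathbf u)}$ for each of them. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every grid point satisfies

$$m\,h(\mathbf u)\le\tfrac12\big(F(\mathbf u)-F(\mathbf w)\big)+\log(3n/\delta).$$

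Rounding changes $F$ by at most $1/2$, so $F(\widehat{\mathbf w})\le F(\mathbf w)+2$. By (5) and the assumption on $\mathsf p$,

$$\overline{\mathcal V}\big((\widehat{\mathbf w}-\mathbf w)\cdot\mathbf\Phi\big)\le\frac{18Cd}m\Big(1+\log\frac3\delta+N\log(4mNB+1)\Big).$$

Thus (1) holds for some $m$ polynomial in $m'$, $N$, $d$, $C$, $\log B$, $1/\epsilon$ and $1/\delta$, and Theorem 2 applies. Line 2 minimizes a Lipschitz convex function over a box, which the ellipsoid method does in time polynomial in $m$, $N$, $\log B$ and the bit length of the feature values. Line 5 inverts a rational matrix. □

## C. Construction of the hard distributions

In this section, we define the distributions used to prove Theorem 4(b). Throughout, $k\ge2$ is fixed and $r=2k-1$.

### C.1. The source problem

If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean circuit that has exactly one, then NP = RP (Valiant & Vazirani, 1986). Let $\varphi$ be such a circuit, with $t$ inputs and satisfying assignment $y^*$. By adding inputs that are forced to be zero, we may assume that $t$ is large and that $\varphi$ has size $O(t)$. Since the inputs can be renumbered, it suffices to determine $s=(-1)^{y_1^*}$.

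Let $M=t+14$. We use a circuit of NAND gates with input $\xi=(y,c,\rho)\in\{0,1\}^t\times\{0,1\}\times\{0,1\}^M$ that computes, on distinct wires,

$$(\alpha,\beta)=\begin{cases}\big((-1)^c,-(-1)^c\big)&\text{if }\varphi(y)=0,\\ \big((-1)^{y_1},(-1)^{y_1}\big)&\text{if }\varphi(y)=1,\end{cases}\qquad e_j=\rho_j\wedge\neg\varphi(y),\quad j\in[1,M].$$

The signs $+1$ and $-1$ are encoded by the bits $0$ and $1$. We call $\xi$ *admissible* if all the $e_j$ vanish, that is, if $y=y^*$ or $\rho=0$.

### C.2. Cells

We evaluate this circuit on secret-shared values, following the idea of private circuits (Ishai et al., 2003). Let $I$ be a disjoint union of sets $I_1,\ldots,I_k$, each of size $2r+1$, and fix $i_0\in I$. Each wire carries *shares* $(A_i)_{i\in I}$ whose parity is its value. The computation is divided into *cells* of five kinds.

- Each input wire has an *input cell* for each index $i\in I$, which chooses share $i$ freely.
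- Each NAND gate, with input shares $(A_i)$ and $(A'_i)$, has a *product cell* for each pair of indices $(i,i')$. It reads $A_i$ and $A'_{i'}$, and chooses any vector of $\{0,1\}^I$ with parity $A_iA'_{i'}\oplus1_{i=i'=i_0}$.
- The gate then has a *sum cell* for each index $i$. It reads coordinate $i$ of these $|I|^2$ vectors, and their parity is share $i$ of the output wire.
- For each $j\in[1,M]$, a *check cell* reads all the shares of $e_j$.
- For each $j\in[1,M]$, there are *display cells* $a_{j,1},\ldots,a_{j,k}$ and $b_{j,1},\ldots,b_{j,k}$. The cell $a_{j,l}$ reads the shares of $\alpha$ with index in $I_l$, and its *value* is the sign encoded by their parity. The cells $b_{j,l}$ do the same for $\beta$.

The values of $a_{j,1},\ldots,a_{j,k}$ thus have product $\alpha$, and those of $b_{j,1},\ldots,b_{j,k}$ have product $\beta$.

A *state* of a cell lists the bits that it reads and the bits that it chooses. For a check cell, only states of even parity exist. Each cell has a constant number of states. A state *conflicts* with the other states of its cell, and with any state of another cell that produces a different value for a bit that it reads.

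The cells are numbered from $1$ to $L=O(t)$. Those computing $y$, $c$, $\varphi(y)$, $\alpha$ and $\beta$ come first, in order of evaluation. They are followed by $M$ *rounds*. Round $j$ begins with the display cells, in the order

$$a_{j,k},\ b_{j,k},\ a_{j,1},\ldots,a_{j,k-1},\ b_{j,1},\ldots,b_{j,k-1}.$$

It continues with the cells for $\rho_j$ and $e_j$, and ends with the check cell. Let $g_j$ and $g'_j$ be the positions of $b_{j,k}$ and $b_{j,k-1}$.

A *complete trace* assigns a state to every cell, without conflict. Its input is necessarily admissible. For admissible $\xi$, let $\nu_\xi$ be the uniform distribution over the complete traces with input $\xi$.

**Lemma 5.** *Let $\Delta=3r|I|^3$.*

*(a) All admissible inputs have the same number of complete traces. A draw from $\nu_\xi$ can be generated in polynomial time from independent uniform bits, in such a way that the states of any $r$ cells depend on at most $\Delta$ of these bits.*

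*(b) Consider at most $r$ cells. If fewer than $k$ of them display $\beta$, then the law of their states under $\nu_\xi$ depends on $\xi$ only through $\alpha$. Otherwise, it depends on $\xi$ only through $\beta$.*

*Proof.* Fix any $i_*\in I$. Call *free* the input shares, and the coordinates of the vectors chosen by product cells, whose index is not $i_*$. Given an admissible $\xi$, each setting of the free bits extends to exactly one complete trace, because the coordinates of index $i_*$ are fixed by parity.

A share of index $i\ne i_*$ is a parity of at most $|I|^2$ free bits and does not depend on $\xi$. Share $i_*$ of a wire is determined by its other shares and its value. Hence each cell depends on at most $3|I|^3$ free bits. This proves (a).

For (b), suppose that fewer than $k$ of the cells display $\beta$. Then, for some $l$, none of them has the form $b_{j,l}$. The input, product and sum cells among them have at most $2r$ indices in total. Choose $i_*\in I_l$ different from all these indices, and view the states as functions of $\xi$ and the corresponding free bits.

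The chosen input, product, sum and $\beta$-display cells neither read nor produce a share of index $i_*$, and their states do not depend on $\xi$. Neither do those of check cells, since $e_j=0$ for every admissible input. The states of the $\alpha$-display cells depend on $\xi$ only through $\alpha$. This proves the first case.

In the other case, at most $r-k=k-1$ of the cells display $\alpha$, and the argument is symmetric. □

### C.3. The energy

Introduce a bit $u_{g,a}$ for each cell $g$ and state $a$. Introduce also four *switch bits* $v_{j,\eta,\eta'}$ for each round $j$, with $\eta,\eta'\in\{\pm1\}$. There are $d=O(t)$ bits in all.

Two state bits conflict when their states do. The bit $v_{j,\eta,\eta'}$ conflicts with the other switch bits of round $j$, with the states of $a_{j,k}$ of value $-\eta$, and with the states of $b_{j,k}$ of value $-\eta'$. We identify a complete trace with the point of $\{0,1\}^d$ at which exactly its state bits are on.

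Let $U_g=\sum_au_{g,a}$ and $V_j=\sum_{\eta,\eta'}v_{j,\eta,\eta'}$. Let $\Pi_1$ be the number of conflicting pairs of bits that are both on, and let

$$\Pi_2=\sum_{g=1}^{L-1}(L-g)(1-U_g)U_{g+1},$$

$$\Pi_3=\sum_{j=1}^M\Big[V_j\big(1-U_{g_j}+U_{g'_j+1}\big)+(1-V_j)\big(U_{g_j+1}-U_{g'_j}\big)\Big].$$

All three are quadratic polynomials. A point is *valid* if all three vanish.

If $\Pi_1=0$, then every $U_g$ and $V_j$ is $0$ or $1$. In that case $\Pi_2\ge0$, with equality exactly when the occupied cells form an initial segment $[1,n]$. If $\Pi_1=\Pi_2=0$, then the $j$th term of $\Pi_3$ equals $1$ in two cases: when $V_j=1$ and $n\notin[g_j,g'_j]$, and when $V_j=0$ and $g_j<n<g'_j$. It equals $0$ otherwise.

The valid points are therefore the positions of the following *process*, a classical analogue of the Feynman–Kitaev clock. Start from zero and fill the cells in order, choosing uniformly among the states that create no conflict. Stop if a check cell has no such state. Immediately after filling cell $g_j$, turn on the matching switch bit of round $j$. Immediately after filling cell $g'_j$, turn it off. Each step flips one bit, and there are $T=L+2M+1$ *stages*. The points of the last stage are the complete traces.

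We also write $a_{j,l}$ and $b_{j,l}$ for the linear forms that sum the bits of these cells, weighted by the values of their states. Define the polynomial of degree $k$

$$Q_j=\frac12\Big[\prod_{l\le k}a_{j,l}+\prod_{l\le k}b_{j,l}-\sum_{\eta,\eta'}v_{j,\eta,\eta'}\Big(\eta\prod_{l<k}a_{j,l}+\eta'\prod_{l<k}b_{j,l}\Big)\Big].$$

Consider a valid point. Before the switch of round $j$ is turned on, $Q_j=0$ because $a_{j,1}=b_{j,1}=0$. While the switch is on, $Q_j=0$ by cancellation. Afterwards $Q_j=(\alpha+\beta)/2$, so that $sQ_j=1_{y=y^*}$.

Let $\Gamma\ge1$ be an integer bounded by a polynomial in $t$. Set $z_g=1/2$ for input cells, $z_g=2^{1-|I|}$ for product cells, and $z_g=1$ for sum and display cells. Set $z_g=2$ for check cells, except that $z_L=2\Gamma$. Define

$$W_0=-\sum_g(\log z_g)U_g+s(\log2)\sum_jQ_j,\qquad W=W_0+\lambda_3\Pi_3+\lambda_2\Pi_2+\lambda_1\Pi_1 .$$

Here, with $\|\cdot\|_1$ denoting the sum of the absolute values of the coefficients and $\Theta=\log(2^td)$,

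$$\lambda_3=2\|W_0\|_1+\Theta,\quad\lambda_2=2\|W_0+\lambda_3\Pi_3\|_1+\Theta,\quad\lambda_1=2\|W_0+\lambda_3\Pi_3+\lambda_2\Pi_2\|_1+\Theta .$$

Then $\mathsf p\propto e^{-W}$ is a model of degree $k$ whose coefficients are bounded by a polynomial in $t$.

## D. Mixing analysis

In this section, we show that $\mathsf p$ mixes rapidly and can be sampled without knowing $s$. Let $\Omega$ be the set of complete traces with $y\ne y^*$.

**Lemma 6.** *(a) The Poincaré constant of $\mathsf p$ is bounded by a polynomial in $t$.*

*(b) The distribution $\mathsf p$ is constant on $\Omega$, and $\mathsf p[\Omega]\ge1-T/\Gamma-2^{2-t}$.*

*(c) Given $\varphi$, one can sample in polynomial time from a distribution within total variation distance $O(2^{-t})$ of $\mathsf p$.*

*Proof.* We build a spanning tree of the hypercube, rooted at zero. The parent of a nonzero valid point is the previous position of the process. For an invalid point, there are three cases.

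1. If $\Pi_1>0$, turn off a bit involved in a conflict. This lowers $\Pi_1$ by at least $1$.
2. If $\Pi_1=0<\Pi_2$, choose $g$ with $U_g=0$ and $U_{g+1}=1$, and empty cell $g+1$. This removes a term $L-g$ from $\Pi_2$ and adds at most $L-g-1$. It keeps $\Pi_1=0$.
3. If $\Pi_1=\Pi_2=0<\Pi_3$, choose a round whose term is nonzero. Turn off its switch bit if one is on, and otherwise turn on the matching one. This lowers $\Pi_3$ by $1$ and keeps $\Pi_1=\Pi_2=0$.

By the choice of $\lambda_1,\lambda_2,\lambda_3$, the energy $W$ decreases by at least $\Theta$ in each case. We therefore obtain a tree, whose depth $D_0\le T+2\|W\|_1/\Theta$ is polynomial in $t$.

A point $x$ has at most $d$ children, so its invalid children have total mass at most $de^{-\Theta}\mathsf p[x]=2^{-t}\mathsf p[x]$. The descendants of $x$ reached through invalid points only thus have total mass at most $2^{1-t}\mathsf p[x]$. In particular,

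$$\mathsf p[\text{invalid}]\le2^{1-t}.\tag{6}$$

For a valid point $x$, the *weight* $e^{-W(x)}$ is the probability that the process reaches $x$, multiplied by the following factors:

- $2$ for each check passed;
- $1/2$ for each switch turned off, if $y=y^*$;
- $\Gamma$ if $x$ is complete.

Count a failed check as a factor $0$, and set the factor $\Gamma$ aside. If $y\neq y^*$, a new round passes its check with probability $1/2$. The factors of that round, or of any initial part of it, then have expected product $1$. If $y=y^*$, a round contributes $1/2$ and then $2$. In both cases, the remainder of a round already begun contributes at most $2$.

It follows that the valid descendants of a valid point $x$ at any given stage have total mass at most $2\Gamma\mathsf p[x]$. Let $\mathcal T_x$ be the subtree rooted at $x$. Including the invalid descendants, we obtain, for every point $x$,

$$\mathsf p[\mathcal T_x]\le\Lambda\,\mathsf p[x],\qquad\Lambda=4T\Gamma .$$

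Let $x^-$ denote the parent of $x$. Applying the Cauchy–Schwarz inequality along the paths to the root gives

$$\operatorname{Var}_{\mathsf p}(f)\le\mathop{\mathrm E}_{\mathsf p}\big[(f-f(0))^2\big]\le D_0\sum_{x\ne0}\mathsf p[\mathcal T_x]\big(f(x)-f(x^-)\big)^2 .$$

Since $\mathsf p[x]\le\Lambda\mathsf p[x^-]$, the coefficient of the edge $\{x,x^-\}$ in $\mathcal E$ is at least $\mathsf p[x]/(\Lambda+1)$. The Poincaré constant is thus at most $D_0\Lambda(\Lambda+1)$, which proves (a).

Every point of $\Omega$ has weight $\prod_gz_g$, and $\Omega$ has total weight $(1-2^{-t})\Gamma$. The valid points have total weight at most $T-1+\Gamma$. Together with (6), this proves (b).

For (c), choose the last stage with probability $\Gamma/(T-1+\Gamma)$ and each other stage with probability $1/(T-1+\Gamma)$. Run the process up to the chosen stage, conditioned on $\rho_j=0$ for every round completed by then. This takes polynomial time, up to an exponentially small rounding error, and does not use $s$.

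Consider the valid points at which $y$ is either not yet determined or different from $y^*$. On this set, the law of the sampler is $e^{-W}/(T-1+\Gamma)$, which is proportional to $\mathsf p$. The set has probability at least $1-2^{-t}$ under the sampler. It therefore carries at least that fraction of the valid weight, and by (6) it has probability at least $1-2^{2-t}$ under $\mathsf p$. This proves (c). □

## E. The reduction

We first show that $s$ can be read from any energy of degree $r$ that has bounded total mass and gives enough of it to almost every point of $\Omega$. Let $\theta_0=9^{-\Delta}/10$.

**Lemma 7.** *Let $\widehat W$ be a polynomial of degree at most $r$ on $\{0,1\}^d$ such that*

*(i) $\sum_xe^{-\widehat W(x)}\le100$;*

*(ii) $\widehat W\le\log(100|\Omega|)$ on all but at most a $\theta_0$ fraction of $\Omega$.*

*Then $s$ can be computed in polynomial time from $\varphi$ and the nonconstant coefficients of $\widehat W$, given as rational numbers.*

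*Proof.* Switch bits vanish on complete traces, so each monomial of $\widehat W$ is there a function of the states of at most $r$ cells. Let $\widehat W_1$ be the sum of the terms that involve fewer than $k$ cells displaying $\beta$. By Lemma 5(b), there are functions $h,h'\colon\{\pm1\}\to\mathbb R$ such that, for every admissible $\xi$,

$$\mathop{\mathrm E}_{\nu_\xi}[\widehat W_1]=h(\alpha),\qquad\mathop{\mathrm E}_{\nu_\xi}[\widehat W]=h(\alpha)+h'(\beta).\tag{7}$$

The difference $h(1)-h(-1)$ can be computed exactly. Take any $y$ with $\varphi(y)=0$, set $\rho=0$, and use both values of $c$. By Lemma 5(a), the expectation of each monomial is an average over at most $\Delta$ bits. The constant term cancels. It remains to prove that $h(s)>h(-s)$.

Bonami's lemma states that a polynomial $g$ of degree at most $\Delta$ in uniform bits satisfies $\mathrm E[g^4]\le9^\Delta\mathrm E[g^2]^2$ (O'Donnell, 2014). If $g$ is nonzero with mean zero, the Cauchy–Schwarz and Hölder inequalities give

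$$\Pr[g\ge0]\ge\frac{\mathrm E[|g|]^2}{4\,\mathrm E[g^2]}\ge\frac{\mathrm E[g^2]^2}{4\,\mathrm E[g^4]}\ge\frac{9^{-\Delta}}4>2\theta_0 .$$

By Lemma 5(a), under any $\nu_\xi$, the variable $\widehat W$ is therefore at least its mean with probability greater than $2\theta_0$.

Half of the traces in $\Omega$ have $(\alpha,\beta)=(-s,s)$. By (ii), some input $\xi$ of this kind satisfies $\nu_\xi[\widehat W>\log(100|\Omega|)]\le2\theta_0$. Hence, by (7),

$$h(-s)+h'(s)\le\log(100|\Omega|).\tag{8}$$

There are $2^{M+1}$ admissible inputs with $y=y^*$, and fewer than $2^{t+1}$ others. So there are at least $2^{14}|\Omega|$ complete traces with $y=y^*$. By (7), the mean of $\widehat W$ over these traces is $h(s)+h'(s)$. Jensen's inequality and (i) give

$$h(s)+h'(s)\ge\log(2^{14}|\Omega|/100).\tag{9}$$

Since $2^{14}>100^2$, inequalities (8) and (9) imply $h(s)>h(-s)$. □

To pass from the small constant $\theta_0$ to distance $1/3$, we use independent copies and the following result of Harsha et al. (2014). If $g$ is a polynomial of degree at most $r$ on $\{0,1\}^J$, then flipping a uniformly chosen bit of a uniformly chosen point changes $1_{g\ge0}$ with probability at most $\zeta_r(J)$, where $\zeta_r(J)\to0$ as $J\to\infty$ for fixed $r$.

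*Proof of Theorem 4(b).* Choose a constant $J$ with $\zeta_r(J)\le\theta_0/100$, and set $\Gamma=200JT$. The Poincaré inequality tensorizes, so Lemma 6(a) shows that $\mathsf p^{\otimes J}\in\mathcal P_k(Jd,R)$ for some $R$ polynomial in $t$ that does not depend on $s$.

Run the assumed learner on points produced by the sampler of Lemma 6(c). It uses polynomially many points. Thus, with probability at least $2/3-o(1)$, it returns a model $\mathsf q$ of degree $r$ with $d_{\rm TV}(\mathsf p^{\otimes J},\mathsf q)\le1/3$. Assume that it does.

Let $\mu$ be the uniform distribution on $\Omega^J$. By Lemma 6(b), $d_{\rm TV}(\mu,\mathsf q)\le1/3+1/100$ for large $t$. Let

$$\mathcal A=\{x\in\Omega^J:\mathsf q[x]\ge|\Omega|^{-J}/100\}.$$

Then $0.99\,\mu[\Omega^J\setminus\mathcal A]\le d_{\rm TV}(\mu,\mathsf q)$, so $\mu[\mathcal A]\ge0.65$.

Draw $x\sim\mu$, using Lemma 5(a), and a uniform index $j\in[1,J]$. Write $(u,x_{-j})$ for $x$ with its $j$th copy replaced by $u\in\{0,1\}^d$, and define

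$$\widehat W(u)=-\log\big(|\Omega|^{J-1}\,\mathsf q[u,x_{-j}]\big).$$

This is a polynomial of degree at most $r$. Its nonconstant coefficients can be computed from the output of the learner. We now check the two conditions of Lemma 7.

The expectation of $\sum_ue^{-\widehat W(u)}$ is at most $1$. Thus (i) fails with probability at most $0.01$.

For (ii), draw $x^0,x^1\sim\mu$ independently. For $z\in\{0,1\}^J$, let $x^z$ take its $i$th copy from $x^{z_i}$, for each $i$. Then $\log\mathsf q[x^z]$ is a polynomial of degree at most $r$ in $z$. For uniform $z$, flipping $z_j$ has the same effect in distribution as resampling the $j$th copy of a draw from $\mu$. Therefore

$$\Pr\big[x\in\mathcal A,\ (u,x_{-j})\notin\mathcal A\big]\le\zeta_r(J)\le\theta_0/100,$$

where $u$ is uniform on $\Omega$. Condition (ii) fails exactly when $(u,x_{-j})\notin\mathcal A$ for more than a $\theta_0$ fraction of $u\in\Omega$. By Markov's inequality, the probability that $x\in\mathcal A$ and (ii) fails is at most $0.01$.

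Both conditions thus hold with probability at least $0.63$, and Lemma 7 then returns $s$. A majority vote over independent choices of $(x,j)$, followed by a majority vote over independent runs of the learner, determines $s$ with exponentially small error probability. Repeating this for each input bit finds $y^*$ in randomized polynomial time. Hence NP = RP. □
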